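# The exact convergence radius of averaged alternating least squares on fully observed kernel matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The KALS algorithm of Bhardwaj and Karnick computes a rank $r$ kernel approximation $K\approx UU^T$ by averaging each least squares update with the previous iterate. Its analysis asserts that every iteration shrinks the distance to the leading eigenspace by a factor $5/8$. We determine how far such a guarantee can go. For every fully observed positive semi-definite $K$ with eigenvalues $\sigma_r>\sigma_{r+1}$, the convergence radius, in the worst case over bases of the starting subspace, is exactly $\sqrt{(\sigma_r-\sigma_{r+1})/(\sigma_1-\sigma_{r+1})}$. Without averaging it is $1$. For full observation and a rank $r$ Nyström start $\hat K$, we bound the distance after $t$ iterations by $\sqrt h\,((1+h)/2)^t$, where $h=\sigma_{r+1}/\sigma_r(\hat K)$. Both the rate and the threshold $h<1$ are optimal. The asserted contraction is false: one iteration from a Nyström start can increase the distance by an arbitrarily large factor, also under the prescribed random sampling.

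## 1 Introduction

A kernel matrix on $n$ points has $n^2$ entries, so large scale kernel methods replace it by $UU^T$ with $U\in\mathbb R^{n\times r}$. Alternating least squares (ALS) fits low rank factors to a sample of entries, but it returns two different factors. Bhardwaj and Karnick [1] restore symmetry by averaging the two after every update. Their algorithm, KALS, starts from a Nyström approximation.

Their analysis is an induction on the distance between the span of the iterate and the leading eigenspace. Lemma 1 of [1] bounds the initial distance by $\sqrt h$, and Corollary 2 of [1] asserts a contraction by $5/8$ in every iteration. However, this distance is not a convex function of the factor. The average of two matrices whose spans are both close to the target can have a span far from it.

In this paper we identify exactly which starting subspaces tolerate averaging, up to boundary cases. Let $K$ be fully observed with $\sigma_r>\sigma_{r+1}$, and let $P$ project onto the starting subspace. If $\|(I-P)K(I-P)\|<\sigma_r$, KALS converges to the best rank $r$ approximation from every basis of the subspace. If this norm exceeds $\sigma_r$, there are failing starts with arbitrarily nearby spans (Theorem 1). This gives the radius in the abstract. It is at most $\sqrt{\sigma_r/\sigma_1}$, however large the eigengap is.

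We then prove what can be recovered under full observation. For positive definite $K$ with distinct eigenvalues, almost every start succeeds (Theorem 2). A Nyström start succeeds, at a rate free of the condition number, whenever Lemma 1 of [1] is informative (Theorem 3). Examples show the limits of this guarantee, and their behaviour over any fixed number of iterations persists under sampling.

### 1.1 Literature Review

Jain et al. [2] proved the guarantees for ALS on which [1] builds. On a fully observed matrix, ALS is subspace iteration [3, 4]. It converges from any subspace at distance less than $1$, whatever basis is used.

Fully observed KALS is symmetric scaled gradient descent with step $1/2$. Tong et al. [5] and Li and Huang [6] give local guarantees for scaled gradient descent with low rank targets. The neighbourhood in [5] allows the leading eigenvector to tilt by order $\sigma_r/\sigma_1$.

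The closest work is by Li et al. [7], who start from a Gaussian sketch of $K$. They prove quadratic convergence when $\operatorname{rank}K\le r$. For larger rank they prove convergence to the condition $U^TK^\dagger U=I$, which does not identify the leading eigenspace. Gan et al. [8] prove global convergence at rank one through the connection with Heron's method, and treat higher rank by deflation. Liu et al. [9] analyse a related Gauss–Newton iteration. To our knowledge, neither the exact radius nor Theorems 2 and 3 were known for $r\ge2$.

We use two classical ideas. On an invariant subspace the update is Newton's iteration for the polar factor [10], and Theorem 2 follows the usual pattern of saddle avoidance proofs [11].

| Algorithm and start | Sharp sufficient condition | Rate per update |
|---|---|---|
| ALS, any start | $\mathrm{dist}<1$ | $\sigma_{r+1}/\sigma_r$ |
| KALS, any start | $\mathrm{dist}^2<\dfrac{\sigma_r-\sigma_{r+1}}{\sigma_1-\sigma_{r+1}}$ | |
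| KALS, Nyström start | $h<1$ | $(1+h)/2$ |

Table 1: Convergence to the leading eigenspace under full observation. The last two rows are proved here.

## 2 The Method

**Algorithm 1** (KALS [1]). Given $K$, a set $\Omega$ of sampled positions and $U_0\in\mathbb R^{n\times r}$, repeat for $t=0,1,\dots$:

1. $\tilde U\leftarrow\operatorname{argmin}_V\sum_{(i,j)\in\Omega}(K_{ij}-e_i^TU_tV^Te_j)^2$.
2. $U_{t+1}\leftarrow(U_t+\tilde U)/2$.

Until Lemma 4, $\Omega$ contains all positions. Then $U_{t+1}=F(U_t)$, where
$$F(U)=\tfrac12\left(U+KU(U^TU)^{-1}\right).\tag{1}$$

Throughout, $K$ is positive semi-definite with eigenvalues $\sigma_1\ge\dots\ge\sigma_n$ and orthonormal eigenvectors $u_1,\dots,u_n$. We assume $r<n$ and $\sigma_r>\sigma_{r+1}$. Write $U^*=(u_1,\dots,u_r)$, and let $K_r$ be the best rank $r$ approximation of $K$. A *start* is an $n\times r$ matrix of rank $r$. It *succeeds* if $U_tU_t^T\to K_r$, and *fails* otherwise.

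### 2.1 Theoretical Analysis

For $U$ of rank $r$, put $G=U^TU$ and $Q=UG^{-1/2}$. Complete $Q$ to an orthogonal matrix $(Q,Q_\perp)$, and set
$$A=Q^TKQ,\qquad B=Q_\perp^TKQ,\qquad C=Q_\perp^TKQ_\perp .$$
All matrix norms are spectral. The quantities
$$a(U)=\lambda_{\min}(A),\quad c(U)=\|C\|,\quad \tau(U)=\operatorname{tr}C,\quad \mathrm{dist}(U)=\|Q_\perp^TU^*\|$$
are continuous and depend only on the span of $U$. The last is the distance used in [1].

The proof of the main theorem has three steps:

1. The quantity $c$ never increases, and $c<\sigma_r$ implies success.
2. Every successful start has a sign, and a path between opposite signs contains a failing start.
3. Very long columns keep their direction for many iterations. This produces both signs near any subspace with $c>\sigma_r$.

**Lemma 1 (Monotonicity).** *Let $U$ have rank $r$. Every $U'$ on the segment from $U$ to $F(U)$ has rank $r$ and satisfies $c(U')\le c(U)$. Also $\tau(F(U))\le\tau(U)$, with equality only if $B=0$, and*
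$$F(U)^TF(U)\succeq a(U)I.\tag{2}$$

*Proof.* Let $U'=(1-\alpha)U+\alpha KUG^{-1}$ with $0<\alpha\le1/2$, and put $\beta=(1-\alpha)/\alpha$. Then
$$U'=\alpha\,\big(Q(\beta G+A)+Q_\perp B\big)\,G^{-1/2}.$$
So $U'$ has rank $r$ and the same span as $Q+Q_\perp T$, where $T=B(\beta G+A)^{-1}$. The orthogonal complement of this span has basis $N=Q_\perp-QT^T$. Substituting $B=T(\beta G+A)$ gives
$$N^TN=I+TT^T\succeq I,\qquad 0\preceq N^TKN=C-T(2\beta G+A)T^T.$$
Hence $c(U')\le\|N^TKN\|\le c(U)$ and $\tau(U')\le\operatorname{tr}(N^TKN)\le\tau(U)$. The last inequality is strict unless $T=0$.

For (2), take a unit vector $v$ and let $x=UG^{-1}v\neq0$. Then
$$x^TF(U)v=\tfrac12(1+x^TKx)\ge\sqrt{x^TKx}\ge\sqrt{a(U)}\,\|x\|.$$
Thus $\|F(U)v\|^2\ge a(U)$. ∎

**Lemma 2 (Convergence).**

*(a) If $\inf_t a(U_t)>0$, the iterates are bounded, and every limit point is a fixed point of $F$ with $B=0$ and $UU^T=QAQ^T$.*

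*(b) A start succeeds if and only if $c(U_t)<\sigma_r$ for some $t$.*

*(c) If $K\succ0$, every failing start has $\mathrm{dist}(U_t)\to1$.*

*Proof.* (a) Call the infimum $a_0$. For $t\ge1$, (2) gives $U_t^TU_t\succeq a_0I$, and therefore $\|U_{t+1}\|\le\frac12\|U_t\|+\sigma_1/(2\sqrt{a_0})$. The set $\mathcal L$ of limit points is thus compact and consists of rank $r$ matrices. By continuity, $F(\mathcal L)=\mathcal L$.

The monotone quantity $\tau$ is constant on $\mathcal L$, so $B=0$ there. Write $U\in\mathcal L$ as $QA^{1/2}Y$. Then
$$F(U)=QA^{1/2}\,(Y+Y^{-T})/2,\tag{3}$$
so $F$ maps each singular value $y$ of $Y$ to $(y+1/y)/2$. Since $F(\mathcal L)=\mathcal L$, all these singular values are at least $1$. Their supremum $s$ over $\mathcal L$ is finite and satisfies $s\le(s+1/s)/2$. Hence $s=1$ and $Y$ is orthogonal.

(b) From $K\succeq\sigma_rU^*U^{*T}$ we get
$$\mathrm{dist}(U)^2\le c(U)/\sigma_r,\qquad a(U)\ge\sigma_r\big(1-\mathrm{dist}(U)^2\big)\ge\sigma_r-c(U).\tag{4}$$
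If $c(U_t)<\sigma_r$, Lemma 1 and (4) show that (a) applies from time $t$ on. Each limit point spans an invariant subspace whose complement carries only eigenvalues below $\sigma_r$. This is the leading eigenspace, so $U_tU_t^T\to K_r$. Conversely, success gives $c(U_t)\to\sigma_{r+1}<\sigma_r$.

(c) Part (a) applies, and by (b) every limit point has $c\ge\sigma_r$. The complement of its span then contains an eigenvector with eigenvalue at least $\sigma_r$, so its distance is $1$. ∎

By (4), $\det(U^{*T}U)\ne0$ on the open set $\{c<\sigma_r\}$. By Lemma 1, the segment from $U$ to $F(U)$ stays in this set, so $F$ preserves the sign of the determinant there. We define the *sign* of a successful start as the eventual sign of $\det(U^{*T}U_t)$.

By Lemma 2(b) and continuity of $F$, the successful starts of each sign form an open set. This yields the following principle.

> (∗) A connected set of starts that contains successful starts of both signs also contains a failing start.

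For $r\ge2$, call a unit vector $q$ *admissible* for $(K,r)$ if it is not orthogonal to $\ker(K-\sigma_rI)$. Admissible vectors are dense in the unit sphere. The *compression* of $K$ to a subspace is the operator given by restricting its quadratic form to that subspace.

**Lemma 3 (Long columns).** *Let $q$ be admissible for $(K,r)$, and let $K'$ be the compression of $K$ to $q^\perp$. Then $\sigma_{r-1}(K')\ge\sigma_r>\sigma_r(K')$. If $W$ and $\tilde W$ succeed for $(K',r-1)$ with opposite signs, then for all large $R$ the starts $(Rq,W)$ and $(Rq,\tilde W)$ succeed for $(K,r)$ with opposite signs.*

*Proof.* The first inequality is Cauchy interlacing. If the second failed, the quadratic form of $K-\sigma_rI$ would be nonnegative on an $r$-dimensional subspace of $q^\perp$. Adding a vector of $\ker(K-\sigma_rI)$ outside $q^\perp$ would give such a subspace of dimension $r+1$. This contradicts $\sigma_{r+1}<\sigma_r$.

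Let $U_0=(Rq,W)$, $D=\operatorname{diag}(R,1,\dots,1)$ and $\bar U_t=U_tD^{-1}$. Then
$$\bar U_{t+1}=\tfrac12\left(\bar U_t+K\bar U_t(\bar U_t^T\bar U_t)^{-1}D^{-2}\right),$$
and $D^{-2}\to\operatorname{diag}(0,1,\dots,1)$ as $R\to\infty$.

If $\bar U=(sq,\;W+qb^T)$ with $s>0$, the last $r-1$ columns of the dual basis $\bar U(\bar U^T\bar U)^{-1}$ are $W(W^TW)^{-1}$. Let $W_t$ be the KALS iterates of $W$ for $K'$. Induction gives, for each fixed $t$,
$$\bar U_t\longrightarrow(2^{-t}q,\;W_t+qb_t^T)\qquad(R\to\infty)$$
for some vector $b_t$. This limit has the same span and orientation as $(q,W_t)$.

Let $W^*$ hold the leading $r-1$ eigenvectors of $K'$. As $t\to\infty$,
$$c\big((q,W_t)\big)\to c\big((q,W^*)\big)=\sigma_r(K')<\sigma_r .$$
Fix a large $t$ and then take $R$ large. By Lemma 2(b), $U_0$ succeeds. Its sign is the sign of $W$ times the sign of $\det(U^{*T}(q,W^*))$. This determinant is nonzero by (4), and it is the same for $\tilde W$. ∎

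**Theorem 1 (Exact threshold).** *Let $\mathcal U$ be an $r$-dimensional subspace.*

*(a) If $c(\mathcal U)<\sigma_r$, every basis of $\mathcal U$ succeeds.*

*(b) If $c(\mathcal U)>\sigma_r$, there are failing starts whose spans are arbitrarily close to $\mathcal U$.*

*Proof.* Part (a) follows from Lemma 2(b).

For (b), note that $r\ge2$, because $c\le\sigma_1$. Put $J=K-c(\mathcal U)I$. It is negative definite on $\operatorname{span}(u_r,\dots,u_n)$, which has dimension $n-r+1$. That span therefore contains a vector $z\ne0$ with $z^TJx=0$ for all $x\in\mathcal U^\perp$. Since $z^TJz<0$, we have $z\notin\mathcal U^\perp$.

Let $\mathcal H=\mathcal U^\perp+\mathbb Rz$. For $x\in\mathcal U^\perp$,
$$(x+sz)^TJ(x+sz)=x^TJx+s^2z^TJz\le0 .$$
Equality requires $s=0$, and it holds for some $x\ne0$. So the top eigenspace of the compression of $K$ to $\mathcal H$ lies in $\mathcal U^\perp$.

Choose an orthonormal basis $q_1,\dots,q_{r-1},y$ of $\mathcal U$ with $\mathcal H=\{q_1,\dots,q_{r-1}\}^\perp$. Then $y$ lies in $\mathcal H$ and is orthogonal to that top eigenspace.

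Rotate this frame slightly so that $q_1$ is admissible for $(K,r)$. Keeping $q_1$ fixed, rotate again so that $q_2$ is admissible for $(K',r-1)$, and continue up to $q_{r-1}$. By Lemma 3, the compression of $K$ to the new $\{q_1,\dots,q_{r-1}\}^\perp$ has a simple top eigenvalue. Let $w$ be its unit eigenvector.

As the rotations tend to the identity, every limit of $w$ is a top eigenvector of the original compression. Hence $w^Ty\to0$, and $y^\circ=y-(w^Ty)w$ is as close to $y$ as we wish.

For this last compression, the rank one starts $y^\circ\pm\varepsilon w$ are not orthogonal to $w$. Their values of $c$ are therefore below the top eigenvalue, so they succeed, with opposite signs. Applying Lemma 3 a total of $r-1$ times gives $R_{r-1},\dots,R_1$ such that the two ends of the segment
$$(R_1q_1,\dots,R_{r-1}q_{r-1},\;y^\circ+sw),\qquad |s|\le\varepsilon,$$
succeed for $(K,r)$ with opposite signs. By (∗) the segment contains a failing start. Its span tends to $\mathcal U$ as $\varepsilon$ and the rotations shrink. ∎

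**Corollary 1 (Exact radius).** *The infimum of $\mathrm{dist}(U_0)$ over all failing starts is*
$$\rho=\sqrt{\frac{\sigma_r-\sigma_{r+1}}{\sigma_1-\sigma_{r+1}}}.$$

*Proof.* Let $\mathrm{dist}(U)=\delta$. A unit vector $x$ orthogonal to the span of $U$ has $\|U^{*T}x\|\le\delta$, so
$$c(U)\le\sigma_{r+1}+(\sigma_1-\sigma_{r+1})\delta^2 .$$
Equality holds for $U=(\sqrt{1-\delta^2}\,u_1+\delta u_{r+1},\,u_2,\dots,u_r)$. Thus every start with $\delta<\rho$ succeeds, and Theorem 1(b) completes the proof when $\rho<1$. When $\rho=1$, the start $(u_1,\dots,u_{r-1},u_{r+1})$ keeps its span and fails. ∎

For a positive definite matrix, such as an RBF kernel matrix on distinct points, the iterates of a failing start move out to distance $1$. By continuity, for any prescribed number of iterations, an open set of nearby starts stays near distance $1$ for that long. So no uniform convergence bound holds beyond radius $\rho$. Permanent failure is nevertheless exceptional.

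**Theorem 2 (Generic starts).** *If $K\succ0$ has distinct eigenvalues, Lebesgue almost every start succeeds.*

*Proof.* Since $F(UO)=F(U)O$ for orthogonal $O$, the map $F$ induces a smooth map $\Phi$ on the manifold of rank $r$ matrices $M=UU^T$. By Lemma 2(a), $M_{t+1}-M_t\to0$, and every limit point is one of the finitely many matrices $M_I=\sum_{j\in I}\sigma_ju_ju_j^T$ with $|I|=r$. So $M_t$ converges to one of them.

Suppose $I\ne\{1,\dots,r\}$, and pick $i\notin I$ and $j\in I$ with $\sigma_i>\sigma_j$. To first order, (1) multiplies a perturbation of the column $\sqrt{\sigma_j}u_j$ along $u_i$ by $(1+\sigma_i/\sigma_j)/2>1$. Thus $D\Phi(M_I)$ has a nontrivial expanding subspace $E$.

Work in a small closed ball of a chart at $M_I$, with norms adapted to $E$ and its invariant complement. Suppose the $E$-component of the difference of two orbits dominates the other component. While the orbits stay in the ball, it continues to dominate and grows geometrically. So each translate of $E$ contains at most one point whose orbit never leaves the ball. By Fubini's theorem such points form a null set, and so do their factors $U$.

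Finally, $\det DF$ is a rational function of $U$. It is not identically zero, because $DF(sU)\to\frac12\mathrm{Id}$ as $s\to\infty$. Hence preimages of null sets under $F$ are null. The failing starts lie in a countable union of iterated preimages of the null sets above. ∎

A Nyström start carries more information than its span, since it satisfies $U_0U_0^T\preceq K$. This holds for sampled columns [12] and for k-means landmarks [13], with or without rank truncation. It allows convergence from far outside the radius $\rho$.

**Theorem 3 (Nyström initialization).** *Let $U_0$ be a start with $\hat K=U_0U_0^T\preceq K$, and put $h=\sigma_{r+1}/\sigma_r(\hat K)$. Then for all $t\ge0$,*
$$U_t^TU_t\succeq\sigma_r(\hat K)\,I,\qquad \mathrm{dist}(U_t)\le\sqrt h\left(\frac{1+h}{2}\right)^t.\tag{5}$$
*In particular, $U_0$ succeeds if $h<1$.*

*Proof.* Rescale so that $\sigma_r(\hat K)=1$. Write $U_0=K^{1/2}V_0$ with $\|V_0\|\le1$. Append an $r\times r$ zero block to $K$ and the rows $(I-V_0^TV_0)^{1/2}$ to $V_0$. This only adds zero rows to the iterates, so we may assume $V_0^TV_0=I$. Then $U_t=K^{1/2}V_t$, where
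$$V_{t+1}=\tfrac12\big(V_t+KV_tG_t^{-1}\big),\qquad G_t=V_t^TKV_t .$$

For a unit vector $v$, the vectors $V_tv$ and $KV_tG_t^{-1}v$ have inner product $1$. Their average therefore has norm at least $1$. Hence
$$V_t^TV_t\succeq I\quad\text{for all }t.\tag{6}$$

Let $D=((I+K^2)/2)^{-1/2}$. We prove by induction that
$$G_t\succeq I\quad\text{and}\quad\|D^tV_t\|\le1.$$
Both hold at $t=0$. Assume them at time $t$, and factor
$$D^{t+1}V_{t+1}=\frac{1}{\sqrt2}\begin{pmatrix}D&DK\end{pmatrix}\cdot\frac1{\sqrt2}\begin{pmatrix}D^tV_t\\ D^tV_tG_t^{-1}\end{pmatrix}.$$
The first factor has orthonormal rows, and the second has norm at most $1$. So $\|D^{t+1}V_{t+1}\|\le1$.

Next, let $x$ be a unit vector in the range of $V_t$. We claim that $\|Kx\|\ge1$. For $t=0$ this follows from $x^TKx\ge1$. For $t\ge1$, (6) gives $x=V_tv$ with $\|v\|\le1$. Jensen's inequality in the eigenbasis of $K$ then gives
$$1\ge\|D^tx\|^2=x^T\Big(\frac{I+K^2}{2}\Big)^{-t}x\ge\Big(\frac{1+\|Kx\|^2}{2}\Big)^{-t},$$
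which proves the claim.

It follows that $x^TK^2x\ge\|Kx\|\ge x^TKx$. Every vector in the span of $U_t$ is a multiple of some such $K^{1/2}x$, so $a(U_t)\ge1$. Now (2) gives $G_{t+1}\succeq I$, completing the induction.

Finally, let $Z_t$ hold the coordinates of $U_t$ along $u_{r+1},\dots,u_n$, and let $\Sigma_\perp=\operatorname{diag}(\sigma_{r+1},\dots,\sigma_n)$. Then
$$Z_{t+1}=\tfrac12(Z_t+\Sigma_\perp Z_tG_t^{-1}),\qquad \|\Sigma_\perp\|=h,\qquad \|Z_0\|^2\le h .$$
So $\|Z_t\|\le\sqrt h\,((1+h)/2)^t$, and $\mathrm{dist}(U_t)=\|Z_tG_t^{-1/2}\|\le\|Z_t\|$. If $h<1$, the distance eventually falls below $\rho$, and Corollary 1 gives success. ∎

At $t=0$, the distance bound in (5) is Lemma 1 of [1]. For $h\le1/4$ the bound decays at least as fast as $(5/8)^t$. The distance itself need not decrease, as Example 3 shows.

### 2.2 Examples

**Example 1 (The rate and threshold in Theorem 3 are optimal).** Let $\sigma_{r+1}>0$ and
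$$U_0=K^{1/2}(u_1,\dots,u_{r-1},\;u_r\cos\phi+u_{r+1}\sin\phi).$$
As $\phi$ ranges over $(0,\pi/2)$, $h$ ranges over $(\sigma_{r+1}/\sigma_r,1)$. Only the last column moves, and its squared norm $g_t$ tends to $\sigma_r$. Each iteration multiplies the tangent of its angle with $u_r$ by
$$\frac{g_t+\sigma_{r+1}}{g_t+\sigma_r}\longrightarrow\frac{1+\sigma_{r+1}/\sigma_r}{2}.$$
For a given $h\in(0,1)$ we may take $\sigma_{r+1}/\sigma_r$ arbitrarily close to $h$. So the base in (5) cannot be lowered. At $\phi=\pi/2$ we have $h=1$ and a fixed point at distance $1$.

The remaining examples use $r=2$ and $K=\operatorname{diag}(\kappa,1,\eta)$ with $\kappa\ge1>\eta\ge0$. Let $\nu(U)$ be the normalized cross product of the two columns of $U$. Then $c(U)=\nu^TK\nu$ and $\mathrm{dist}(U)^2=1-\nu_3^2$, and $\det(U^{*T}U)$ has the sign of $\nu_3$. Since $F(U)=\frac12(K+UU^T)UG^{-1}$,
$$\nu(F(U))\ \text{ is a positive multiple of }\ (K+UU^T)^{-1}\nu(U),\tag{7}$$
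whenever the inverse exists.

**Example 2 (Correctly scaled starts can fail).** The starts in Theorem 1 have very unequal columns. For large $\kappa$, a small rotation of the optimal factor can also fail.

Fix a small $\delta>0$. Let $q$ and $v$ be the unit vectors along $(1,\delta^2,\delta)$ and $(0,1,-\delta)$, which are orthogonal. Put
$$U_\phi=\big(\sqrt\kappa\,q,\;v\cos\phi+(q\times v)\sin\phi\big),\qquad|\phi|\le\delta .$$
This is $(\sqrt\kappa e_1,e_2)$ rotated by an angle $O(\delta)$, and $v^T\nu(U_\phi)=-\sin\phi$.

Write $K+U_\phi U_\phi^T=\kappa(e_1e_1^T+qq^T)+N$. The matrix $N$ does not depend on $\kappa$, and $v^TNv>0$. The kernel of $e_1e_1^T+qq^T$ is spanned by $v$, so the inverse of the sum is $vv^T/(v^TNv)+O(1/\kappa)$. By (7),
$$\nu(F(U_{\pm\delta}))=\mp v+O(1/\kappa).$$

As $\kappa\to\infty$, a single iteration therefore takes the distance from $O(\delta)$ to $(1+\delta^2)^{-1/2}$. Also $c(F(U_{\pm\delta}))\to(1+\eta\delta^2)/(1+\delta^2)<1$, so the two ends succeed with opposite signs. By (∗), some $U_\phi$ fails. The example allows $\eta=0$, where $K$ has rank exactly $r$.

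For the next two examples we need starts produced by actual column selection. Suppose $K\succ0$ and $U_0=K^{1/2}V$ with $\|V\|\le1$. *Pad* by appending the block $\varepsilon I_2$ to $K$ and the rows $(I-V^TV)^{1/2}$ to $V$. As $\varepsilon\to0$, any fixed number of iterates tends to the unpadded ones.

After padding, $V^TV=I$. For any such $V$, an orthonormal basis $S$ of the range of $K^{-1/2}V$ satisfies
$$KS(S^TKS)^{-1}S^TK=K^{1/2}VV^TK^{1/2}.$$
An orthogonal change of coordinates makes $S$ select the first two columns. We call $K^{1/2}V$ a *column Nyström start*.

**Example 3 (The distance can grow from a Nyström start).** Let $\eta>0$ and
$$U_0=K^{1/2}V,\qquad V=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\\1&1\end{pmatrix}\begin{pmatrix}1/2&0\\0&1/3\end{pmatrix}.$$
Here $\|V\|<1$ and $h\le9\eta$. Let $X_t$ be the first two rows of $U_t$, and $z_t$ its third row. Let $y_t$ and $y_t'$ be the orbits of $1/2$ and $1/3$ under $y\mapsto(y+1/y)/2$.

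Fix $\kappa$ and $t$, and let $\eta\to0$. By (1), (3) and continuity,
$$X_t\to\frac1{\sqrt2}\begin{pmatrix}\sqrt\kappa&\sqrt\kappa\\1&-1\end{pmatrix}\begin{pmatrix}y_t&0\\0&y_t'\end{pmatrix},\qquad \frac{z_t}{\sqrt\eta}\to\frac{2^{-t}}{\sqrt2}\Big(\frac12,\frac13\Big).$$
The tangent of the largest principal angle is $\|z_tX_t^{-1}\|$, and
$$\frac{z_tX_t^{-1}}{\sqrt\eta}\to2^{-t-1}\left(\frac1{\sqrt\kappa}\Big(\frac1{2y_t}+\frac1{3y_t'}\Big),\ \frac1{2y_t}-\frac1{3y_t'}\right).$$

At $t=0$ the limit is $(\kappa^{-1/2},0)$. For $t\ge1$ we have $y_t\le y_t'$ and $y_t\le5/4$, so its second coordinate is at least $2^{-t}/15$. Hence
$$\lim_{\eta\to0}\frac{\mathrm{dist}(U_t)}{\mathrm{dist}(U_0)}\ge\frac{\sqrt\kappa}{15\cdot2^t}\qquad(t\ge1).\tag{8}$$

Padding gives column Nyström starts with the same behaviour and arbitrarily small $h$. KALS needs at least $\frac12\log_2\kappa-O(1)$ iterations just to return to its initial distance.

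**Example 4 (A Nyström start can fail where ALS converges).** Fix any $\eta\in(0,1)$, and let $U$ have columns $\frac12(1,1,\sqrt\eta)^T$ and $\frac12(0,0,\sqrt\eta)^T$. Then $\|K^{-1/2}U\|\le1$, and $\nu(U)$ is along $(1,-1,0)$.

By (7), as $\kappa\to\infty$ the vector $\nu(F(U))$ is along $(0,-6\sqrt\eta,1)+O(1/\kappa)$. So $c(F(U))\to37\eta/(1+36\eta)<1$. Take $\kappa$ large and pad with a small $\varepsilon$. This gives a successful start $K^{1/2}V$ with $V^TV=I$, where the top $2\times2$ block $Y$ of $V$ has rank one.

Among matrices with orthonormal columns, each class $\det Y>0$ and $\det Y<0$ is connected. Indeed, its elements are
$$\begin{pmatrix}I\\T\end{pmatrix}(I+T^TT)^{-1/2}O,$$
with $T$ arbitrary and $O$ orthogonal of the given determinant. Taking $T=0$ gives a successful start with the sign of the class.

Our $V$ lies in the closure of both classes, and all starts near it succeed with one common sign. So one class contains successful starts of both signs. By (∗) it contains a failing column Nyström start. This start has $\mathrm{dist}<1$, so ALS without averaging converges from it to the leading eigenspace.

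We now return to sampled entries. Repeat each data point $m$ times, replacing $K$ by $K\otimes\mathbf 1\mathbf 1^T$ and $U_0$ by $U_0\otimes\mathbf 1$. This preserves $h$, the distance and the ratios of nonzero eigenvalues. RBF matrices remain RBF matrices, column Nyström starts remain column Nyström starts, and the coherence is bounded independently of $m$.

**Lemma 4 (Sampling).** *Fix $K$, a start $U_0$ and $t$. Run Algorithm 1 on the repeated instance, sampling each entry independently with probability $p$, where $pm/\log m\to\infty$. As $m\to\infty$, the distance after $t$ iterations tends in probability to $\mathrm{dist}(F^t(U_0))$.*

*Proof.* By the Chernoff and union bounds, with probability tending to one, every column contains $(1+o(1))pm$ sampled entries from every group of copies, uniformly. Work on this event.

Suppose each row of the sampled iterate at time $s$ is within $o(1)$ of the corresponding row of $U_s=F^s(U_0)$. For a copy of point $j$, the normal equations divided by $pm$ read
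$$(U_s^TU_s+o(1))\,v=U_s^TKe_j+o(1),$$
uniformly over copies. Since $U_s^TU_s$ is invertible, the same approximation holds at time $s+1$. The claim follows by induction and continuity of the distance. ∎

**Corollary 2 (No contraction under sampling).** *For all $L,h_0>0$ there is a sequence of kernel matrices of size $n\to\infty$, with $r=2$, bounded coherence and fixed $\sigma_1/\sigma_r$, together with column Nyström starts having $h<h_0$, for which the following holds. If each entry is sampled independently with probability $p$ and $pn/\log n\to\infty$, then $\mathrm{dist}(U_1)>L\,\mathrm{dist}(U_0)$ with probability tending to one.*

*Proof.* In (8), take $t=1$ and $\kappa>(30L)^2$. Then take $\eta$ and the padding small, and apply Lemma 4. ∎

For these matrices and a fixed target accuracy, the sampling threshold in Corollary 2 of [1] is of order $(\log n)^2/n$. That corollary is therefore false as stated, and it remains false with any constant in place of $5/8$.

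## 3 Conclusion

Under full observation, averaging reduces the convergence radius of ALS from $1$ to exactly $\sqrt{(\sigma_r-\sigma_{r+1})/(\sigma_1-\sigma_{r+1})}$. A guarantee that assumes only a small subspace distance cannot go further. Nyström starts can do better because they satisfy $U_0U_0^T\preceq K$, which yields the bound (5) with its optimal rate and threshold.

For sampled entries, our results cover a fixed number of iterations on repeated data. It remains open how many entries are needed for a version of (5), with an additive sampling error, to hold for general incoherent kernel matrices.

## References

[1] P. Bhardwaj and H. Karnick. Efficient low rank approximation via alternating least squares for scalable kernel learning. In *ESANN*, 2016.

[2] P. Jain, P. Netrapalli, and S. Sanghavi. Low-rank matrix completion using alternating minimization. In *STOC*, 2013.

[3] M. Hardt. Understanding alternating minimization for matrix completion. In *FOCS*, 2014. arXiv:1312.0925.

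[4] I. Oseledets, M. Rakhuba, and A. Uschmajew. Alternating least squares as moving subspace correction. arXiv:1709.07286, 2017.

[5] T. Tong, C. Ma, and Y. Chi. Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent. *Journal of Machine Learning Research*, 22, 2021.

[6] Z. Li and M. Huang. Scaled gradient descent for ill-conditioned low-rank matrix recovery with optimal sampling complexity. arXiv:2604.00060, 2026.

[7] B. Li, L. Zhang, A. Mokhtari, and N. He. On the crucial role of initialization for matrix factorization. In *ICLR*, 2025.

[8] E. Gan, Y. Jedra, and D. Shah. k-SVD with gradient descent. arXiv preprint, 2025.

[9] X. Liu, Z. Wen, and Y. Zhang. An efficient Gauss–Newton algorithm for symmetric low-rank product matrix approximations. *SIAM Journal on Optimization*, 25, 2015.

[10] N. J. Higham. Computing the polar decomposition—with applications. *SIAM Journal on Scientific and Statistical Computing*, 7, 1986.

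[11] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. *Mathematical Programming*, 176, 2019.

[12] C. Williams and M. Seeger. Using the Nyström method to speed up kernel machines. In *Advances in Neural Information Processing Systems*, 2001.

[13] K. Zhang, I. W. Tsang, and J. T. Kwok. Improved Nyström low-rank approximation and error analysis. In *ICML*, 2008.
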